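\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vM}{\mathbf{M}}
\newcommand{\vf}{\boldsymbol{\phi}}
\newcommand{\hA}{\mathcal{A}}
\newcommand{\hB}{\mathcal{B}}
\newcommand{\hC}{\mathcal{C}}
\newcommand{\hF}{\mathcal{F}}
\newcommand{\hL}{\mathcal{L}}
\newcommand{\hR}{\mathcal{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\title{How Often Must SAM Be Employed to Resist Label Noise?\\
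Sharp Bounds for Two-Layer ReLU Networks on Orthogonal Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness-aware minimization (SAM) is robust to label noise, but needs two gradients per update. Its efficient variants replace some SAM updates by ordinary ones, either on a schedule or, as in AE-SAM, whenever the gradient norm is small. We determine how many SAM updates are needed to stay robust however long training runs. The model is a two-layer convolutional ReLU network with a fixed output layer, trained on orthogonal common and rare features, with a fraction $p$ of the labels flipped.

For every stepsize and radius, a schedule that is independent of the random shuffling and skips SAM infinitely often misclassifies all mislabeled inputs in almost all epochs. Adaptive policies can do much better. For wide networks, large samples, and suitably small radius, stepsize, initialization and common features, the least sufficient fraction of SAM updates is asymptotically $1-(1-2p)^b$, where $b$ is the batch size. In this regime and for $b=1$, AE-SAM with a long-memory moving average and a suitable constant threshold parameter has zero test error after an initial phase, and its fraction is arbitrarily close to the optimum $2p$. The factor two arises because each mislabeled example must be balanced by a clean example that is also kept from being memorized.
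\end{abstract}

\section{Introduction}

Sharpness-aware minimization (SAM) \citep{foret} takes each gradient at adversarially perturbed weights. It often generalizes better than empirical risk minimization (ERM), at twice the cost per update. To lower this cost, SS-SAM \citep{zhao} chooses between SAM and ERM by a coin flip. AE-SAM \citep{jiang} instead chooses SAM when the squared stochastic gradient norm is large relative to its moving average.

The case for AE-SAM is that the choice of iterations matters as well as their number. The clearest evidence comes from noisy labels. On CIFAR-10 with $40\%$ noise and ResNet-18, \citet{jiang} report accuracies of $70.8\%$ for ERM and $91.5\%$ for SAM. With SAM in half of the iterations, SS-SAM reaches $77.8\%$ and AE-SAM reaches $84.2\%$. Their convergence bound cannot distinguish the last two methods, since it depends on a policy only through its fraction of SAM updates. This leaves three questions. Is adaptivity necessary? How few SAM updates can be enough? Can the gradient norm identify them?

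We answer these questions for a two-layer ReLU network on orthogonal features. Each input has a common feature, which determines its true label, and a rare feature, through which it can be memorized. We call a training run robust if its test error is eventually zero and stays zero.

In such networks, a SAM update can prevent an example from being memorized \citep{chen}. One might therefore expect that it is enough to use SAM on the mislabeled examples, at a fraction $p$ of the updates. This is false. The clean examples are then memorized and their gradients vanish, while the mislabeled examples keep their gradients and erode the common feature. A robust policy must also protect a \emph{reserve} of clean examples, as numerous as the mislabeled ones. We show that a slowly rising threshold on the gradient norm builds such a reserve by itself.

The paper makes four contributions.
(i)~Every schedule that is independent of the random shuffling and uses ERM infinitely often fails, for every stepsize, radius and batch size (Theorem~\ref{thm:obl}).
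\quad(ii)~We bound the fraction of SAM updates from below for all policies, even those that know which labels are flipped. With batch size one and the unnormalized update, each corrected label costs at least two SAM updates per epoch (Theorem~\ref{thm:lower}).
\quad(iii)~For wide networks with small parameters (Assumption~\ref{ass:reg}), we match this bound at every fixed batch size $b$. The critical fraction under random reshuffling is $1-(1-2p)^b$ (Theorem~\ref{thm:match}).
\quad(iv)~In the same regime with $b=1$, we compute the fraction used by AE-SAM when its moving averages have long memory, and show that it can be robust arbitrarily close to the optimum $2p$ (Theorems~\ref{thm:thr} and~\ref{thm:ae}). Short memory does not suffice (Proposition~\ref{prop:memory}).

\textbf{Notations.} Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $[x]_+=\max\{x,0\}$. Steps $t$ and epochs $e$ are counted from zero. We write $\psi(x)=1/(1+\ee^{x})$, and $G(q)=\log\frac{1-q}{q}$ for its inverse.

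\section{Related Work}

Let $\hL(\hB;\vw)$ be the average loss on a mini-batch $\hB$, and let $\vg_t=\nabla\hL(\hB_t;\vw_t)$. We study the updates
\begin{equation}\label{eq:update}
\vw_{t+1}=\vw_t-\eta\nabla\hL(\hB_t;\vw_t+\xi_t\rho_t\vg_t),\qquad \xi_t\in\{0,1\}.
\end{equation}
Here $\xi_t=1$ gives SAM and $\xi_t=0$ gives ERM. For a radius $\rho>0$, the \emph{normalized} update has $\rho_t=\rho/\|\vg_t\|$ \citep{foret}. The \emph{unnormalized} update has $\rho_t=\rho$, as in Algorithm~1 of \citet{jiang}. We treat both. The fraction of SAM updates in the first $T$ steps is $\zeta_T=\frac1T\sum_{t<T}\xi_t$.

\textbf{SAM and Label Noise.}
\citet{foret} and \citet{andri} observed that SAM tolerates noisy labels. \citet{baek} study this effect for per-example SAM, with analyses of linear models and two-layer linear networks. The closest work is \citet{chen}, who use the same architecture as we do, with Gaussian noise patches. They prove that a phase of SAM followed by a phase of ERM generalizes in a regime where ERM alone does not. Their key observation is that the ascent step deactivates the neurons that would memorize an example, and we use this mechanism throughout. Their guarantee concerns a finite horizon and one prescribed schedule. It does not compare policies or bound the number of SAM updates from below.

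\textbf{Efficient Variants of SAM.}
Besides SS-SAM and AE-SAM, one can use SAM only late in training, which \citet{zhou} show can select flatter minima. LookSAM \citep{liu} and AE-LookSAM \citep{jiang} reuse part of an earlier SAM gradient between SAM steps. These two methods are not of the form \eqref{eq:update}, and our lower bounds do not apply to them.

\textbf{Memorization and Sparseness.}
Our rare features follow the view of \citet{feldman} that many subpopulations appear only once in a training set. Using the size of the loss to detect wrong labels is a standard idea \citep{han}. Our constants also have a precedent in kernel methods. \citet{steinwart} shows that the fraction of support vectors of the hinge-loss SVM with a Gaussian kernel tends to twice the Bayes risk. The function $Z$ in \eqref{eq:ZM} has the same form as the support vector fraction of \citet{bartlett}. Those results describe minimizers of convex problems, and our proofs do not use them.

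\section{Method}

We first describe the model (Section~\ref{sec:model}) and the policies (Section~\ref{sec:policies}). We then state the lower bounds (Section~\ref{sec:lower}) and the matching guarantees (Section~\ref{sec:upper}).

\subsection{Data and Network}\label{sec:model}

Take mutually orthogonal \emph{common features} $\vu_1,\dots,\vu_K$ of norm $\nu\in(0,1]$ and \emph{rare features} $\vv_1,\dots,\vv_N$ of norm $1$. Input $i$ has two patches, $\vx_i=(\vu_{k(i)},\vv_i)$. Its true label $y^*_{k(i)}\in\{\pm1\}$ depends only on its \emph{cluster} $k(i)$. The first $n\le N$ inputs form the training set, with observed labels $y_i$. The $n_k$ training examples of cluster $k$ split into the clean ones $\hC_k$ and the flipped ones $\hF_k$.

The network has $2m$ filters:
\[
f(\vx_i;\vw)=\frac1m\sum_{s=\pm1}\sum_{j=1}^m s\Big([\vw_{s,j}^\top\vu_{k(i)}]_++[\vw_{s,j}^\top\vv_i]_+\Big).
\]
It is trained by \eqref{eq:update} with the loss $\log(1+\ee^{-yf})$, and the derivative of ReLU at zero is taken to be zero. Each epoch visits every training example once, in batches of size $b$, where $b$ divides $n$. \emph{Random reshuffling} means that the epochs use independent uniform orders. Otherwise the orders are arbitrary.

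The test error is the fraction of all $N$ inputs with $y^*_{k(i)}f(\vx_i;\vw)\le0$. A flipped example is \emph{corrected} if $y^*_{k(i)}f(\vx_i;\vw_t)>0$ for all large $t$. A run is \emph{robust} if its test error is zero for all large $t$.

A \emph{unit} is a pair of a filter $\vw_{s,j}$ and a feature $\vf$. It has sign $s$ and \emph{height} $\vw_{s,j}^\top\vf$. It is \emph{live} if its height is positive, and \emph{dead} otherwise. Let $m_i$ be the number of initially live units of sign $y_i$ on $\vv_i$. We always assume that $m_i\ge1$ for every $i\le n$. Under isotropic Gaussian initialization, this fails with probability at most $n2^{-m}$. The effective stepsize and radius are
\[
\alpha=\frac{\eta}{mb},\qquad
r=\begin{cases}\rho/m&\text{(unnormalized)},\\ \rho/\sqrt m&\text{(normalized)}.\end{cases}
\]

\subsection{Policies to Employ SAM}\label{sec:policies}

A \emph{policy} is any rule for choosing the $\xi_t$. It is \emph{oblivious} if, given the data and the initialization, the sequence $(\xi_t)$ is independent of the shuffling. Examples are SS-SAM with any sequence of success probabilities, periodic switching, and any fixed division into SAM and ERM phases.

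For $b=1$, let $Y_t=2m\|\vg_t\|^2$. A \emph{threshold policy} uses SAM exactly when $Y_t\ge\theta_t$, where $\theta_t\ge0$ may depend on the run in any way. AE-SAM is the threshold policy with $\theta_t=2m(\mu_t+c_t\sigma_t)$, where
\begin{equation}\label{eq:ema}
\mu_t=\delta\mu_{t-1}+(1-\delta)\|\vg_t\|^2,\qquad
\sigma_t^2=\delta\sigma_{t-1}^2+(1-\delta)(\|\vg_t\|^2-\mu_t)^2
\end{equation}
and $\delta\in(0,1)$. We take $\mu_{-1}=\sigma_{-1}=0$, whereas \citet{jiang} start $\sigma^2$ at a tiny positive number. Our guarantee uses a constant $c_t=\lambda\ge0$, which is the case $\lambda_1=\lambda_2$ of their linear schedule.

\subsection{Lower Bounds}\label{sec:lower}

The two results here hold for all $\eta,\rho>0$, all widths and batch sizes, and every set of flipped labels.

\begin{theorem}[Oblivious policies fail]\label{thm:obl}
Under random reshuffling, consider an oblivious policy that uses ERM infinitely often. Almost surely, in all but $O(\log E)$ of the first $E$ epochs, every flipped example has $y^*_{k(i)}f(\vx_i;\vw_t)\le0$ at every step of the epoch. The implied constant may depend on the run.
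\end{theorem}

So if any label is flipped, a robust oblivious policy must have $\zeta_T\to1$.

\begin{theorem}[Cost of correcting labels]\label{thm:lower}
Let $\vartheta=\ee^{-8r}$. If $b=1$, one may instead take $\vartheta=1$ for the unnormalized update and $\vartheta=(\min_i m_i/\max_i m_i)^{1/2}$ for the normalized update. If a run of any policy corrects $\hat pn$ flipped examples, then at least $(1+\vartheta)\hat pn$ examples receive SAM at all but finitely many of their visits. Consequently
\[
\liminf_{T\to\infty}\zeta_T\ \ge\ 1-\big(1-(1+\vartheta)\hat p\big)^b .
\]
This inequality holds for all orders if $b=1$, and almost surely under random reshuffling for every $b$.
\end{theorem}

\subsection{Robustness Analysis}\label{sec:upper}

Fix a batch size $b$ and a \emph{noise profile}, consisting of weights $\pi_k>0$ with sum $1$ and noise rates $p_k\in(0,\frac12)$. The overall noise rate is $p=\sum_k\pi_kp_k$. Fix also $\bar q\in(\max_kp_k,\frac12)$. In the next two theorems, implied constants and the meaning of ``sufficiently small'' depend only on $b$, the profile and $\bar q$.

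\begin{assumption}[$\eps$-regularity]\label{ass:reg}
For all clusters $k$ and training examples $i$:
\begin{enumerate}
\item[(R1)] $|n_k/n-\pi_k|\le\eps$ and $\big||\hF_k|/n_k-p_k\big|\le\eps$.
\item[(R2)] $|2m_i/m-1|\le\eps$. At most $\eps n_k$ examples of cluster $k$ share any one value of $m_i$. At least $m/4$ units of sign $y_k^*$ on $\vu_k$ are initially live.
\item[(R3)] All initial heights are at most $\eps r$ in absolute value. Those on common features are at least $4b\nu^2r$ in absolute value.
\item[(R4)] $r\le\eps/m$, $\nu^2\le r$, and $n\alpha\le r$.
\end{enumerate}
\end{assumption}

Random instances satisfy this assumption. Draw the clusters and flips independently according to the profile, and draw the initial weights independently from $\mathcal N(0,\sigma_{\rm init}^2)$. Given $\eps,\chi\in(0,1)$, take for example $m=n$ large, and
\[
r=\frac{\eps}{m},\quad
\sigma_{\rm init}=\frac{\eps r}{\sqrt{2\log(4m(N+K)/\chi)}},\quad
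\nu\le\min\Big\{\sqrt r,\frac{\chi\sigma_{\rm init}}{8bmKr}\Big\},\quad
\alpha\le\frac rn .
\]
Gaussian tail and density bounds give (R3) with probability at least $1-2\chi$. The $m_i$ are independent $\mathrm{Bin}(m,\frac12)$ variables, whose atoms are at most $m^{-1/2}$. Hoeffding's inequality therefore gives (R1) and (R2) with probability tending to one as $m=n\to\infty$.

The length of the initial phase and the allowed speed of a threshold are
\[
L=\Big\lceil\frac1{\alpha\nu^2r}\Big\rceil,\qquad \Delta=\frac{r}{nL}.
\]

\begin{theorem}[The critical fraction]\label{thm:match}
Let Assumption~\ref{ass:reg} hold with $\eps$ sufficiently small, and use random reshuffling. There is a policy, which does not see the true labels, that has zero test error at every step from epoch $L$ on and almost surely satisfies
\[
\lim_{T\to\infty}\zeta_T=1-(1-p/\bar q)^b+O(\eps).
\]
Conversely, for any policy, almost every robust run has $\liminf_T\zeta_T\ge1-(1-2p)^b-O(\eps)$.
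\end{theorem}

Since $\bar q$ can be arbitrarily close to $\frac12$, the critical fraction as $\eps\to0$ is $1-(1-2p)^b$. The policy in this theorem identifies the clusters and stores a list of examples. Our main result is that, for $b=1$, the gradient norm makes both unnecessary. For $q\in[0,\frac12]$, put $q_k=\max\{p_k,q\}$ and
\begin{equation}\label{eq:ZM}
Z(q)=\sum_k\frac{\pi_kp_k}{q_k},\qquad
\vM(q)=(M_1,M_2)=\sum_k\pi_kp_k(1-q_k)\,\big(1,\ (1-q_k)^3+q_k^3\big).
\end{equation}

\begin{theorem}[Slowly rising thresholds]\label{thm:thr}
Let $b=1$ and let Assumption~\ref{ass:reg} hold with $\eps$ sufficiently small. Consider a threshold policy with $\theta_t\le\theta_{t-1}+\Delta$, where $\theta_{-1}=0$. Let $e\ge L$, let $Q$ be the largest value of $\sqrt{\theta_t}$ up to the end of epoch $e$, and suppose that $Q\le\bar q$. Then, for arbitrary orders:
\begin{enumerate}
\item[(a)] the test error is zero throughout epoch $e$;
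\item[(b)] the average of $(Y_t,Y_t^2)$ over the epoch is $\vM(Q)+O(\eps)$;
\item[(c)] if $\theta_t\ge\underline\theta>0$ throughout the epoch, its fraction of SAM updates is $Z(Q)+O(\eps/\sqrt{\underline\theta})$.
\end{enumerate}
\end{theorem}

For example, the threshold $\theta_t=\min\{t\Delta,\bar q^2\}$ is robust with long-run fraction $p/\bar q+O(\eps)$. With $\bar q$ near $\frac12$, it is nearly optimal without being given $p$. In AE-SAM, the threshold is driven by the gradient norms that it controls, so we must also analyze this feedback.

\begin{theorem}[AE-SAM approaches the optimum]\label{thm:ae}
There is a continuous function $q^*:[0,\infty)\to(0,\frac12]$, depending only on the profile, with the following properties.
\begin{enumerate}
\item[(a)] Suppose that $q^*(\lambda)<\frac12$, and let $\chi>0$. There are $\eps,U>0$, depending only on the profile, $\lambda$ and $\chi$, such that the following holds for arbitrary orders whenever $b=1$, Assumption~\ref{ass:reg} holds, and $0<1-\delta\le\eps\Delta^2$. AE-SAM with $c_t=\lambda$ has zero test error at every step from epoch $L$ on. In every epoch that starts after step $U/(1-\delta)$, its fraction of SAM updates is within $\chi$ of $Z(q^*(\lambda))$.
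\item[(b)] $q^*(0)<\frac12$, and $Z(q^*(\lambda))$ takes every value in $(2p,Z(q^*(0))]$ at some $\lambda$ with $q^*(\lambda)<\frac12$.
\item[(c)] If all $p_k$ equal $p$, then $Z(q^*(0))=\frac12\big(p+\sqrt{p^2+4p}\big)$.
\end{enumerate}
\end{theorem}

The function $q^*$ is defined by a two-dimensional integral equation in Appendix~\ref{app:ae}. We have not optimized the condition on $\delta$, but some condition of this kind is needed.

\begin{proposition}[Short memory fails]\label{prop:memory}
Let $b=1$, use random reshuffling, and take $\vartheta$ from Theorem~\ref{thm:lower}. Suppose that, for some cluster $k$ and integer $j$, the inequality $m_i\ge j$ holds for fewer than $\vartheta|\hF_k|$ examples of $\hC_k$ and for at least $\log(4m)/(1-\delta)$ examples of $\hF_k$. Then AE-SAM with any schedule $c_t\ge0$ is almost surely not robust.
\end{proposition}

For the random instances above, choose $j$ with $\Pr(\mathrm{Bin}(m,\frac12)\ge j)\in[p_k/8,p_k/4]$. With high probability, fewer than $\vartheta|\hF_k|$ clean examples and $\Omega(n)$ flipped examples of the cluster then have $m_i\ge j$. Robustness thus requires a memory $1/(1-\delta)=\Omega(n/\log m)$. The proofs of all results are given in Appendix~\ref{app:proofs}.

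\section{Discussion}

Table~\ref{tab:values} evaluates our formulas when all clusters have the same noise rate. We report no experiments.

\begin{table}[h]
\centering
\caption{Long-run percentage of SAM updates in robust runs, in the limit $\eps\to0$.}\label{tab:values}
\medskip
\begin{tabular}{lccc}
\toprule
& $p=5\%$ & $p=10\%$ & $p=20\%$\\
\midrule
Any oblivious policy, any $b$ & 100 & 100 & 100\\
Long-memory AE-SAM, $b=1$, $\lambda=0$ & 25.0 & 37.0 & 55.8\\
Long-memory AE-SAM, $b=1$, infimum over $\lambda$ & 10.0 & 20.0 & 40.0\\
Infimum over all policies, $b=1$ & 10.0 & 20.0 & 40.0\\
Infimum over all policies, $b=8$ & 57.0 & 83.2 & 98.3\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Batch Size.}
The possible saving, $(1-2p)^b$, decays quickly with $b$, because one protected example forces SAM on its whole batch. At $b=128$ and the noise rates used by \citet{jiang}, it is negligible. This is consistent with their experiments, in which neither SS-SAM nor AE-SAM matches SAM on noisy labels, while AE-LookSAM, which reuses gradients, nearly does. Our theorems do not quantify the finite-time advantage of AE-SAM over SS-SAM at that batch size.

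\textbf{Limitations.}
The features are exactly orthogonal and the output layer is fixed. There is no momentum, weight decay or stepsize decay. The fractions are long-run quantities: our policies begin with a phase of SAM only, and stopping after that phase would also give zero error in this model. The results therefore measure the cost of robustness without early stopping. Theorem~\ref{thm:ae} needs $\delta$ much closer to one than the value $0.9$ used in practice.

\section{Conclusion}

For a two-layer ReLU network on orthogonal features, lasting robustness to label noise depends on which updates use SAM. Oblivious schedules cannot skip any positive fraction of them. Under Assumption~\ref{ass:reg}, adaptive policies can skip a fraction of asymptotically $(1-2p)^b$ and no more, and with batch size one and long memory, AE-SAM approaches this limit. It remains open whether reusing gradients can provably remove the dependence on the batch size.

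\appendix
\section{Proofs}\label{app:proofs}

\subsection{Dynamics of the Units}

A unit on $\vv_i$, $i\le n$, is \emph{supporting} if its sign is $y_i$, and \emph{opposing} otherwise. A unit on $\vu_k$ is \emph{correct} if its sign is $y_k^*$, and \emph{wrong} otherwise. Writing $s$ and $z$ for the sign and height of a unit, define
\[
\gamma_k=\frac{y_k^*}{m}\sum_{\text{units on }\vu_k}s[z]_+,\qquad
a_i=\frac{y_i}{m}\sum_{\text{units on }\vv_i}s[z]_+ .
\]
The margin $y_if(\vx_i;\vw)$ equals $\gamma_k+a_i$ for $i\in\hC_k$, and $-\gamma_k+a_i$ for $i\in\hF_k$.

Let $\psi_{i,t}=\psi(y_if(\vx_i;\vw_t))$, and let $P_t(\vf)$ be the sum of $y_i\psi_{i,t}$ over the examples in $\hB_t$ that contain $\vf$. For a fixed cluster $k$, put
\[
D_t=y_k^*P_t(\vu_k)=\sum_{i\in\hB_t\cap\hC_k}\psi_{i,t}-\sum_{i\in\hB_t\cap\hF_k}\psi_{i,t}.
\]
A tilde denotes the same quantities at the perturbed weights $\vw_t+\xi_t\rho_t\vg_t$. A live unit is \emph{masked} at step $t$ if its perturbed height is not positive.

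\begin{lemma}\label{lem:step}
The perturbation does not move dead units. It lowers the height of a live unit by $\xi_t\rho_tsP_t(\vf)\|\vf\|^2/(mb)$, which is at most $\rho$ in absolute value. The update adds $\alpha s\tilde P_t(\vf)\|\vf\|^2$ to the height of each live, unmasked unit, and changes no other height. Moreover,
\begin{equation}\label{eq:basic}
\|\vg_t\|^2=\sum_{\text{live units}}\frac{P_t(\vf)^2\|\vf\|^2}{(mb)^2}\le\frac4m,
\qquad \ee^{-4r}\le\frac{\tilde\psi_{i,t}}{\psi_{i,t}}\le\ee^{4r}.
\end{equation}
\end{lemma}

\begin{proof}
The gradient with respect to $\vw_{s,j}$ is $-\frac{s}{mb}\sum P_t(\vf)\vf$, summed over the features on which this filter is live. The formulas follow by orthogonality. Each $f(\vx_i;\cdot)$ is $(2/\sqrt m)$-Lipschitz, so $\|\vg_t\|\le2/\sqrt m$ and the perturbation changes each margin by at most $4r$. Since $\log\psi$ is $1$-Lipschitz, the last bound follows. A height moves by at most $\rho$ in the normalized case, and by at most $\rho/m$ in the unnormalized case.
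\end{proof}

We use the following consequences freely. Dead units stay dead. Supporting units never fall, so exactly $m_i$ of them are live on $\vv_i$ at all times, and $\vg_t\ne0$. Opposing units are never masked and never rise. Hence $a_i$ is nondecreasing. A correct unit can be masked only if $D_t>0$, and a wrong unit only if $D_t<0$. Finally, margins change by a bounded amount within an epoch.

Until the end of Appendix~\ref{app:lower}, constants $c,C>0$ may depend on the instance and the run, but not on time. Call example $i$ \emph{unlocked} if one of its supporting units ever exceeds height $\rho$, and \emph{locked} otherwise. Let $\Lambda_i(E)$ be the sum of $\psi_{i,t}$ over the visits to $i$ in the first $E$ epochs.

\begin{lemma}\label{lem:long}
Every run has the following properties.
\begin{enumerate}
\item[(a)] If $i$ is unlocked, then $\Lambda_i(E)=O(\log E)$.
\item[(b)] If $i$ is locked, then $a_i$ is bounded, and $\psi_{i,t}$ is summable over those visits at which some live supporting unit is unmasked. These include all ERM visits.
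\item[(c)] If $\Lambda_i$ is unbounded, then all opposing units on $\vv_i$ die.
\item[(d)] If a correct unit on $\vu_k$ stays live forever, then
$\ee^{-4r}\sum_{\hF_k}\Lambda_i(E)\le\ee^{4r}\sum_{\hC_k}\Lambda_i(E)+C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) One step raises $\gamma_k$ by at most $2\alpha\sum_{\hB_t\cap\hC_k}\tilde\psi_{i,t}$. This is at most $\min\{2\alpha b,C\ee^{-\gamma_k}\}$, because the $a_i$ are bounded below. So $\ee^{\gamma_k}$ rises by at most a constant per step. The same argument applies to $-\gamma_k$, and hence $\ee^{|\gamma_k|}\le C(t+1)$.

A supporting unit above height $\rho$ is never masked again. For unlocked $i$, this gives $a_i\ge c\Lambda_i-C$, so $\psi_{i,t}\le C(t+1)\ee^{-c\Lambda_i}$. Each visit then raises $\ee^{c\Lambda_i}$ by at most $C(t+1)$. Thus $\ee^{c\Lambda_i(E)}=O(E^2)$.

(b) The live supporting heights have sum at most $m\rho$, and each such visit raises this sum by at least $\alpha\ee^{-4r}\psi_{i,t}$.

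(c) Each visit lowers every live opposing unit by at least $\alpha\ee^{-4r}\psi_{i,t}$.

(d) At step $t$, the increment of this unit is at most
\[
\alpha\nu^2\Big(\ee^{4r}\sum_{\hB_t\cap\hC_k}\psi_{i,t}-\ee^{-4r}\sum_{\hB_t\cap\hF_k}\psi_{i,t}\Big).
\]
If the unit is unmasked, this follows from \eqref{eq:basic}. If it is masked, the increment is zero and the bracket is at least $D_t>0$. Sum over $t$ and use that the height stays positive.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:obl}}

Condition on the sequence $(\xi_t)$ and fix a cluster $k$. Infinitely many epochs contain an ERM step. In each of them, given the past, each example receives ERM with probability at least $b/n$.

Suppose that $\gamma_k\ge0$ at the start of infinitely many of these epochs. By the conditional Borel--Cantelli lemma, each $i\in\hF_k$ almost surely receives ERM in infinitely many such epochs. If $i$ were locked, its margin $-\gamma_k+a_i$ would be bounded above at these visits, contradicting Lemma~\ref{lem:long}(b). So all of $\hF_k$ is unlocked. In the other case, $\gamma_k<0$ at the start of infinitely many of these epochs, and the same argument shows that all of $\hC_k$ is unlocked.

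Fix $i\in\hF_k$, and call an epoch \emph{good} if $y_k^*f(\vx_i;\vw_t)>0$ at some step in it. At the visit to $i$ in a good epoch, $\psi_{i,t}\ge c$. So at most $C\Lambda_i(E)$ of the first $E$ epochs are good. If $i$ is unlocked, this is $O(\log E)$ by Lemma~\ref{lem:long}(a).

Otherwise all of $\hC_k$ is unlocked. We may assume that infinitely many epochs are good. Then some unit of sign $y_k^*$ on $\vu_k$ or $\vv_i$ stays live forever. It lies on $\vu_k$ by Lemma~\ref{lem:long}(c), since $\Lambda_i$ is unbounded. Parts (d) and (a) of that lemma again give $\Lambda_i(E)=O(\log E)$. Summing over the flipped examples completes the proof. \qed

\subsection{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:memory}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a cluster $k$ whose set $\hA$ of corrected examples is nonempty. Let $\hR$ be its set of locked clean examples. We show that all late visits to $\hA\cup\hR$ use SAM, and that $|\hR|\ge\vartheta|\hA|$. We consider only times after the last death of a unit.

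\underline{Claim 1: late visits to $\hA$ use SAM.}
For $i\in\hA$, eventually $\psi_{i,t}>\frac12$. By Lemma~\ref{lem:long}, $i$ is locked and its opposing units die. Moreover, all late visits to $i$ use SAM and mask all its live supporting units. As $i$ is corrected, $\gamma_k>a_i>0$ at all late times. In particular, some correct unit stays live forever. Denote its height by $z$.

\underline{Claim 2: late visits to $\hR$ use SAM.}
Suppose that $\gamma_k=x$ at the start of a late epoch. Then $\psi_{j,t}\le C\ee^{-x}$ for all $j\in\hC_k$ throughout the epoch. If $x$ is large, a batch that meets $\hA$ has $D_t<0$ and $\tilde D_t\le-\ee^{-4r}/4$. This step lowers $z$, and hence $\gamma_k$, by at least a fixed amount. The other steps raise $\gamma_k$ by at most $C\ee^{-x}$ in total. Therefore $\gamma_k$ is bounded above.

It follows that $\psi_{j,t}$ is bounded away from zero for $j\in\hR$. By Lemma~\ref{lem:long}(b) and (c), all late visits to $j$ use SAM, and its opposing units die. Its margin is then positive, so $\psi_{j,t}<\frac12$.

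\underline{Claim 3: $|\hR|\ge\vartheta|\hA|$.}
Lemma~\ref{lem:long}(d) and (a) give
\[
\ee^{-4r}|\hA|E/2\le\ee^{4r}|\hR|E/2+O(\log E).
\]
This proves the claim with $\vartheta=\ee^{-8r}$.

Now let $b=1$, and let $H$ be the final number of live units on $\vu_k$. If a wrong unit of height $z'$ stays live, then $z+z'$ never increases. This sum falls by a fixed amount whenever the wrong unit is masked at a late visit to $\hA$. So no unit on $\vu_k$ is masked at sufficiently late visits to $\hA$.

At a late visit to $i\in\hA\cup\hR$, the perturbation moves each live unit on $\vu_k$ by $d_t\nu^2$. Here $d_t=\rho\psi_{i,t}/m$ for the unnormalized update, and $d_t=\rho/\sqrt{m_i+\nu^2H}$ for the normalized one. Put $d=\rho/(2m)$ in the first case and $d=\rho/\sqrt{\max_im_i+\nu^2H}$ in the second. With the values of $\vartheta$ stated for $b=1$, we have $d_t\ge d$ on $\hA$ and $d_t\le d/\vartheta$ on $\hR$.

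Let $x_0=d\nu^2H/m$. On $\hA$, the perturbed margin is $-\gamma_k-d_t\nu^2H/m\le-x_0$. On $\hR$, it is at least $\gamma_k-d_t\nu^2H/m\ge-x_0/\vartheta$. The function $x\mapsto\psi(-x)$ is positive and concave on $[0,\infty)$, so $\psi(-x_0/\vartheta)\le\psi(-x_0)/\vartheta$. Over $E$ epochs, the increment of $z$ is therefore at most
\[
\alpha\nu^2\psi(-x_0)\big(|\hR|/\vartheta-|\hA|\big)E+O(\log E).
\]
Since $z$ stays positive, the claim follows.

Summing over clusters gives a set of $n'\ge(1+\vartheta)\hat pn$ examples whose late visits all use SAM. For $b=1$, this proves the bound on $\zeta_T$. A uniform batch misses a fixed set of size $n'$ with probability at most $(1-n'/n)^b$. The strong law of large numbers over epochs holds simultaneously for the finitely many subsets of the training set, and gives the bound for general $b$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
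In a robust run, $\hA=\hF_k$. By Claim~3, some $i\in\hR$ has $m_i\le j-1$. Put $A=j-1+\nu^2H$, so that $A+1\le3m$. By \eqref{eq:basic} and Claims 1 and 2, late visits to $i$ have $\|\vg_t\|^2<A/(4m^2)$. Late visits to the $W\ge\log(4m)/(1-\delta)$ flipped examples in the hypothesis have $\|\vg_t\|^2>(A+1)/(4m^2)$.

Almost surely, every order occurs in infinitely many epochs. So these $W$ examples immediately precede $i$ infinitely often. At such a late visit to $i$, we have $\delta^W\le1/(4m)$ and
\[
\mu_{t-1}\ge(1-\delta^W)\frac{A+1}{4m^2}\ge\frac{A}{4m^2}>\|\vg_t\|^2 .
\]
Then also $\mu_t>\|\vg_t\|^2$, so ERM is used. This contradicts Claim~2.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:match}}

From now on, Assumption~\ref{ass:reg} holds, and constants depend only on $b$, the profile and $\bar q$. Note that (R2) implies $n_k\ge1/\eps$.

Fix a cluster $k$, and drop its index from $\hC_k$, $\hF_k$ and $\gamma_k$. Let $\beta m$ be the number of initially live correct units, so that $\beta\in[\frac14,1]$. Put $S_t=\alpha\nu^2\sum_{t'<t}\tilde D_{t'}$. Let $\Gamma_e$ and $a_i(e)$ be the values of $\beta S_t$ and $a_i$ at the start of epoch $e$. The net force on the common feature is
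\[
\Phi_e(x)=\frac1{n_k}\Big(\sum_{i\in\hC}\psi(x+a_i(e))-|\hF|\psi(-x)\Big).
\]
This function is decreasing and $1$-Lipschitz, and its slope is at most $-c$ on $I=[0,G(p_k)+1]$. It has a unique zero $\Gamma_e^*$. Since the $a_i$ are nondecreasing, $\Gamma_e^*$ is nonincreasing in $e$. The next lemma shows that $\gamma$ tracks this zero as long as a reserve is protected.

\begin{lemma}\label{lem:track}
Let $\hR\subseteq\hC$ satisfy $\log(|\hR|/|\hF|)\ge G(\bar q)/2$. Suppose that no member of $\hR\cup\hF$ receives ERM before epoch $e$. Then:
\begin{enumerate}
\item[(a)] $\Gamma_e\in I$, and $\gamma=\Gamma_e+O(r)$ throughout epoch $e$. During this epoch, any example of the cluster that has so far received only SAM has $|a_i|\le r$ and $\psi_{i,t}\ge c$.
\item[(b)] $\log(|\hR|/|\hF|)-r\le\Gamma_e^*\le G(p_k)+O(\eps)$.
\item[(c)] If $e\ge L$, then $\Gamma_e^*-O(r)\le\Gamma_e\le\Gamma_{e-L}^*+O(r)$. Also, $\Gamma_e\le\Gamma_{e'}+O(r)$ for $L\le e'\le e$.
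\item[(d)] If $e\ge L$, then all inputs of the cluster are classified correctly during epoch $e$, as long as no member of $\hF$ has received ERM.
\end{enumerate}
\end{lemma}

\begin{proof}
We first bound the perturbation in a SAM step. By Lemma~\ref{lem:step} and $\|\vg_t\|\le2/\sqrt m$, it lowers the live supporting units of each $i\in\hB_t$ by at least $r\psi_{i,t}/(2b)$. It moves a unit on $\vu_k$ by at most $2\sqrt b\,\nu^2r$. For the normalized update, the second bound follows from
\[
(mb)^2\|\vg_t\|^2\ge\sum_{i\in\hB_t}m_i\psi_{i,t}^2\ge\frac{m}{4b}D_t^2 .
\]

We prove by induction that the following hold at the start of each epoch up to $e$:
\begin{enumerate}
\item[(1)] $\beta S\in I$;
\item[(2)] each initially live correct unit has its initial height plus $S$;
\item[(3)] each live wrong unit has height at most $\eps r-S/2$;
\item[(4)] the supporting units of examples that have received only SAM have not moved.
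\end{enumerate}
They hold initially. Suppose that they hold at the start of an epoch $e'\le e$.

Within the epoch, $S$ and the heights on $\vu_k$ move by at most $n\alpha\nu^2\le r\nu^2$. By (R3), the live correct units stay at or above $3b\nu^2r$. They are never masked, so (2) persists, and $\gamma=\Gamma_{e'}+O(r)$. An example that has received only SAM has $|a_i|\le\eps r$, and hence $\psi_{i,t}\ge c$. A SAM step lowers its live supporting units by at least $cr/(2b)>\eps r$, which masks them. Thus (4) persists, and (a) holds for $e'$.

All examples have $a_i\ge-r$, and those in $\hR$ have $a_i\le r$. Since $\psi(x)/\psi(-x)=\ee^{-x}$, this gives $\log(|\hR|/|\hF|)-r\le\Gamma^*_{e'}\le\log(|\hC|/|\hF|)+r$, which proves (b) for $e'$. Each example is visited once in the epoch, so \eqref{eq:basic} gives
\begin{equation}\label{eq:rec}
\Gamma_{e'+1}-\Gamma_{e'}=h\big(\Phi_{e'}(\Gamma_{e'})+O(r)\big),\qquad h=\beta\alpha\nu^2n_k,
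\end{equation}
and $|\Gamma_{e'+1}-\Gamma_{e'}|\le h\le r$. Hence there is a constant $C_1$ such that
\begin{equation}\label{eq:move}
|\Gamma_{e'}-\Gamma^*_{e'}|\ge C_1r\quad\Longrightarrow\quad
\Gamma\text{ moves toward }\Gamma^*_{e'}\text{ by at least }hr .
\end{equation}
By (b), $\Gamma^*_{e'}$ is at distance at least $c$ from both ends of $I$, so (1) persists.

For (3), suppose that a wrong unit is still live at the end of the epoch. Then $\Gamma_{e'}<2\eps r$, so $\Phi_{e'}(\Gamma_{e'})\ge c$, and $S$ rises by at least $c\alpha\nu^2n_k$ over the epoch. At an unmasked step, the unit's increment is $-\alpha\nu^2\tilde D_t$. At a masked step, it is $0\le-\alpha\nu^2D_t$. The sum of $|D_t-\tilde D_t|$ over the epoch is $O(rn_k)$. So the unit falls by at least half of the rise in $S$, and (3) persists. This completes the induction and proves (a) and (b).

For (c), note that $hrL\ge n_k/4$ exceeds the length of $I$. By \eqref{eq:move}, the inequality $\Gamma_{e'}\ge\Gamma^*_{e'}-C_1r$ holds for some $e'\le L$. From then on it holds with $C_1+1$ in place of $C_1$, because $\Gamma^*$ is nonincreasing and $\Gamma$ moves by at most $r$ per epoch. This gives the lower bound.

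Similarly, from any epoch $e'$ on, $\Gamma$ falls by at least $hr$ whenever it exceeds $\Gamma^*_{e'}+C_1r$. Otherwise its next value is at most $\Gamma^*_{e'}+(C_1+1)r$. With $e'=e-L$, this gives the upper bound. With $e'\ge L$, it gives
\[
\Gamma_e\le\max\{\Gamma_{e'},\Gamma^*_{e'}+(C_1+1)r\}\le\Gamma_{e'}+O(r).
\]

For (d), parts (a)--(c) give $\gamma\ge G(\bar q)/2-O(r)>r$. The rare feature of any clean, flipped or unseen input contributes at most $r$ against its true label.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
Use SAM for the first $L$ epochs. Then mark each training example whose label disagrees with the network. By Lemma~\ref{lem:track}(d) with $\hR=\hC$, the marked examples are exactly the flipped ones. In each cluster, mark $\lceil|\hF_k|(1-\bar q)/\bar q\rceil$ further examples, which is possible because $\bar q>p_k$. From then on, use SAM exactly on the batches that contain a marked example.

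Lemma~\ref{lem:track}(d) gives zero test error from epoch $L$ on. The marked fraction is $p/\bar q+O(\eps)$, and $n\ge1/\eps$. So a uniform batch contains no marked example with probability $(1-p/\bar q)^b+O(\eps)$, and the strong law gives the limit of $\zeta_T$. The converse is Theorem~\ref{thm:lower} with $\hat p=p+O(\eps)$ and $\vartheta=1-O(\eps)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:thr}}

We keep the notation for a fixed cluster, and put $\kappa_i=2m_i/m$. By \eqref{eq:basic}, a visit to $i$ has $Y_t\ge\kappa_i\psi_{i,t}^2$.

In the first $3L$ epochs, $\theta_t\le3r$. By induction with Lemma~\ref{lem:track}(a) and $\hR=\hC$, all their steps have $Y_t\ge c$ and use SAM. Each of these visits lowers the live opposing units of the example by at least $c\alpha$. As $\alpha L\ge1/r$, all opposing units are dead by epoch $L$. From then on,
\begin{equation}\label{eq:Y}
Y_t=(\kappa_i+O(r))\,\psi_{i,t}^2 ,
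\end{equation}
where the term $O(r)$ comes from the common feature, since $\nu^2\le r$.

Let $q=\max\{p_k,Q\}$. Let $\hR$ consist of the $\lceil|\hF|\ee^{G(q)-C_0\eps}\rceil$ clean examples with the largest $m_i$, with ties broken arbitrarily. Here $C_0$ is a large constant chosen below. Until it is fixed, implied constants do not depend on it. For large $C_0$ and then small $\eps$, there are enough clean examples, $\hR$ satisfies the size condition of Lemma~\ref{lem:track}, and
\begin{equation}\label{eq:R}
\log(|\hR|/|\hF|)=G(q)-C_0\eps+O(\eps).
\end{equation}

\underline{Claim 1: no member of $\hR\cup\hF$ receives ERM up to the end of epoch $e$.}
Suppose that this first happens at step $t_1$, in epoch $e_1\le e$, to example $i$. Then $e_1\ge3L$ and $Y_{t_1}<\theta_{t_1}\le q^2$. Lemma~\ref{lem:track} applies up to epoch $e_1$. Since $\Gamma_{e_1}\ge0$, a flipped example has $Y_{t_1}\ge\frac14-O(\eps)>\bar q^2$. So $i\in\hR$, and
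\begin{equation}\label{eq:theta}
\theta_{t_1}\ge\kappa_i\psi(\Gamma_{e_1})^2-O(r).
\end{equation}

Let $j$ be a clean example of the cluster with $m_j<m_i$. Consider its visit $t$ in any epoch $e'\in[e_1-2L,e_1-1]$. We have $a_j\ge-r$, and $\Gamma_{e'}\ge\Gamma_{e_1}-O(r)$ by Lemma~\ref{lem:track}(c). So \eqref{eq:Y} and \eqref{eq:theta} give
\[
Y_t\le(\kappa_i-2/m)\psi(\Gamma_{e_1})^2+O(r)\le\theta_{t_1}-c/m+O(r)<\theta_t .
\]
The last step uses $\theta_t\ge\theta_{t_1}-3nL\Delta=\theta_{t_1}-3r$ and $r\le\eps/m$. Thus $j$ receives ERM in each of these epochs.

Each such visit raises $a_j$ by $\alpha(m_j/m)\psi_{j,t}\ge c\alpha\ee^{-a_j}$, and so raises $\ee^{a_j}$ by at least $c\alpha$. At the start of epoch $e_1-L$, therefore, $\ee^{-a_j}=O(1/(\alpha L))=O(r)$. By (R2), at most $|\hR|+\eps n_k$ clean examples have $m_j\ge m_i$. For $x\in I$, it follows that
\[
\Phi_{e_1-L}(x)\le\frac{|\hR|\psi(x)-|\hF|\psi(-x)}{n_k}+O(\eps).
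\]
The fraction vanishes at $x=\log(|\hR|/|\hF|)$ and has slope at most $-c$ on $I$. By Lemma~\ref{lem:track}(c) and \eqref{eq:R},
\[
\Gamma_{e_1}\le\Gamma^*_{e_1-L}+O(r)\le G(q)-C_0\eps+O(\eps).
\]
Then \eqref{eq:theta} gives $\theta_{t_1}\ge q^2+cC_0\eps-O(\eps)$. This exceeds $q^2$ for large $C_0$, a contradiction.

Fix such a $C_0$. Part (a) of the theorem now follows from Lemma~\ref{lem:track}(d).

\underline{Claim 2: $\psi(\Gamma_e)=q+O(\eps)$.}
Lemma~\ref{lem:track}(b), (c) and \eqref{eq:R} give $G(q)-O(\eps)\le\Gamma_e\le G(p_k)+O(\eps)$. This proves the upper bound in the claim, and also the lower bound if $Q\le p_k$. If $Q>p_k$, the threshold equals $Q^2$ at some step of an epoch $e'\in[3L,e]$. Throughout epoch $e'-1$, it is at least $Q^2-2n\Delta$. The members of $\hR$ receive SAM in that epoch, so \eqref{eq:Y} gives $\psi(\Gamma_{e'-1})\ge Q-O(\eps)$. By Lemma~\ref{lem:track}(c), the same bound holds for $\psi(\Gamma_e)$.

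We can now prove (b) and (c). In epoch $e$,
\begin{align*}
\psi_{i,t}&=1-q+O(\eps)\ \text{ on }\hF, & |\hF|/n_k&=p_k+O(\eps),\\
\psi_{i,t}&=q+O(\eps)\ \text{ on }\hR, & |\hR|/n_k&=p_k(1-q)/q+O(\eps).
\end{align*}
The contributions of $\hF$ and $\hR$ to $\Phi_e(\Gamma_e)$ thus cancel up to $O(\eps)$. Lemma~\ref{lem:track}(c) gives $\Phi_e(\Gamma_e)\le O(r)$. So the values $\psi_{i,t}$ at the visits to $\hC\setminus\hR$ sum to $O(\eps n_k)$.

These visits have $Y_t\le2\psi_{i,t}^2$. They contribute $O(\eps)$ to the cluster averages of $Y_t$ and $Y_t^2$, and at most $O(\eps n_k/\sqrt{\underline\theta})$ of them use SAM. The set $\hR\cup\hF$ is a fraction $p_k/q+O(\eps)$ of the cluster. By \eqref{eq:Y}, it contributes $p_k(1-q)\big(1,(1-q)^3+q^3\big)+O(\eps)$ to the two averages. Summing over the clusters completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:ae}}\label{app:ae}

Constants may now also depend on $\lambda$. For $\vz=(z_1,z_2)$, let
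\[
V(\vz)=z_2-z_1^2,\qquad \Psi_\lambda(\vz)=z_1+\lambda\sqrt{V(\vz)} .
\]
Both functions are concave on the convex set $\{V\ge0\}$.

We need some facts about $\vM$. Both coordinates are nonincreasing, since the derivative of $(1-q)((1-q)^3+q^3)$ is $-(2-3q)^2$. The function is constant for $q\le\min_kp_k$, and so it is Lipschitz in $q^2$. Also, $M_1\ge p/2$ and $M_2\ge M_1/4$. Finally, $\vM(q)$ gives the first two moments of the distribution with mass $\pi_kp_k$ at $(1-q_k)^2$, mass $\pi_kp_k(1-q_k)/q_k$ at $q_k^2$, and mass $1-Z(q)$ at $0$. This is never a point mass, so $V(\vM(q))\ge V_0$ on $[0,\frac12]$ for some $V_0>0$ that depends only on the profile.

For a bounded, piecewise continuous function $\theta(\tau)\ge0$ on an interval starting at $0$, define
\begin{equation}\label{eq:limit}
q(\tau)=\min\Big\{\tfrac12,\ \sup_{\tau'\le\tau}\sqrt{\theta(\tau')}\Big\},\qquad
\vz(\tau)=\int_0^\tau\ee^{-(\tau-\tau')}\vM(q(\tau'))\,d\tau' .
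\end{equation}
Call $\theta$ an \emph{$\omega$-solution} if $|\theta(\tau)-\Psi_\lambda(\vz(\tau))|\le\omega$ on its domain.

\begin{lemma}\label{lem:ode}
For each $\lambda\ge0$, there is a unique $0$-solution on $[0,\infty)$. Let $q^*(\lambda)$ be the limit of its $q(\tau)$. For every $\omega'>0$, there are $\omega,\tau_1>0$ such that every $\omega$-solution has $q(\tau)\le q^*(\lambda)+\omega'$ on its whole domain, and $q(\tau)\ge q^*(\lambda)-\omega'$ for $\tau\ge\tau_1$.
\end{lemma}

\begin{proof}
For any $\theta$, concavity gives
\begin{equation}\label{eq:var}
V(\vz(\tau))\ge V_0(1-\ee^{-\tau}).
\end{equation}
Choose $\tau_0>0$ so small that $\Psi_\lambda(\vz(\tau))\le\frac12\min_kp_k^2$ on $[0,\tau_0]$ for every $\theta$. For small $\omega$, all $\omega$-solutions then have the same $\vM(q(\tau))$ and $\vz(\tau)$ on this interval. After $\tau_0$, \eqref{eq:var} shows that $\Psi_\lambda$ is Lipschitz on the possible values of $\vz$. The running supremum is Lipschitz in the uniform norm. So Picard iteration gives a unique $0$-solution. By Gr\"onwall's inequality, the functions $q$ and $\vz$ of an $\omega$-solution converge to those of the $0$-solution as $\omega\to0$, uniformly on bounded intervals.

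Write $q^*=q^*(\lambda)$ and $\vM^*=\vM(q^*)$. The $0$-solution has $\vz(\tau)\to\vM^*$. Given $\omega''>0$, we can therefore choose $\tau_1$, and then $\omega\le\omega''$, so that every $\omega$-solution has $q\le q^*+\omega''$ up to $\tau_1$, and
\[
|q(\tau_1)-q^*|\le\omega'',\qquad\|\vz(\tau_1)-\vM^*\|\le\omega''
\]
if $\tau_1$ is in its domain. Since $q$ is nondecreasing, this gives the lower bound. It also completes the proof if $q^*=\frac12$.

Suppose that $q^*<\frac12$. Letting $\tau\to\infty$ in the $0$-solution gives $\Psi_\lambda(\vM^*)\le(q^*)^2$. Since $M_2^*\ge M_1^*/4\ge(q^*)^2M_1^*$, we get
\[
V(\vM^*)\ge M_1^*\big((q^*)^2-M_1^*\big)\ge\lambda M_1^*\sqrt{V(\vM^*)} .
\]
Hence both partial derivatives of $\Psi_\lambda$ at $\vM^*$, namely $1-\lambda M_1^*/\sqrt{V(\vM^*)}$ and $\lambda/(2\sqrt{V(\vM^*)})$, are nonnegative.

For an $\omega$-solution and $\tau\ge\tau_1$, monotonicity gives $\vM(q(\tau))\le\vM^*+O(\omega'')$ in each coordinate. By \eqref{eq:limit}, the same bound holds for $\vz(\tau)$. Concavity now yields
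\[
\theta(\tau)\le\Psi_\lambda(\vM^*)+\nabla\Psi_\lambda(\vM^*)^\top(\vz(\tau)-\vM^*)+\omega\le(q^*)^2+O(\omega'').
\]
Taking $\omega''$ small proves the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ae}]
The $0$-solution for $\lambda'$ is a $|\lambda-\lambda'|$-solution for $\lambda$. So $q^*$ is continuous by Lemma~\ref{lem:ode}. By \eqref{eq:var}, $q^*(\lambda)=\frac12$ for large $\lambda$.

For $\lambda=0$, the $0$-solution is the increasing solution of $\theta'=M_1(\sqrt\theta)-\theta$ with $\theta(0)=0$. Thus $q^*(0)$ is the unique root of $q^2=M_1(q)$. It is below $\frac12$, because $M_1(\frac12)=p/2<\frac14$. Since $Z$ is continuous, with $Z(\frac12)=2p$ and $Z(q)>2p$ for $q<\frac12$, part (b) follows from the intermediate value theorem. If all $p_k=p$, the root solves $q^2=p(1-q)$ and exceeds $p$. Computing $Z=p/q$ gives (c).

For (a), fix $\bar q$ with $\max\{q^*(\lambda),\max_kp_k\}<\bar q<\frac12$. Let
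\[
\vz_t=(1-\delta)\sum_{t'\le t}\delta^{t-t'}(Y_{t'},Y_{t'}^2),
\]
so that $z_{t,1}=2m\mu_t$. Expanding the square gives
\[
V(\vz_t)=\delta V(\vz_{t-1})+\delta(1-\delta)(Y_t-z_{t-1,1})^2 .
\]
Since $Y_t-z_{t,1}=\delta(Y_t-z_{t-1,1})$, comparison with \eqref{eq:ema} shows that $(2m\sigma_t)^2=\delta V(\vz_t)$. The threshold of AE-SAM is therefore exactly
\[
\theta_t=\Psi_{\lambda\sqrt\delta}(\vz_t).
\]
By \eqref{eq:basic}, $Y_t\le8$. Hence $|\theta_t-\theta_{t-1}|=O(\sqrt{1-\delta})\le\Delta$ for small $\eps$, as Theorem~\ref{thm:thr} requires.

Put $\iota=\log(1/\delta)$, and set $\theta(\tau)=\theta_t$ for $\tau\in[t\iota,(t+1)\iota)$. Define $q(\tau)$ and $\vz(\tau)$ by \eqref{eq:limit}. Let $t_1\le\infty$ be the first step with $\theta_{t_1}>\bar q^2$. For $t\le t_1$, Theorem~\ref{thm:thr}(b) applies to every epoch $e\ge L$ completed before step $t$. The first $L$ epochs and the current one have total weight at most $(L+1)n(1-\delta)=O(\eps)$ in $\vz_t$. Within one epoch, the weights vary by a factor $1+O(\eps)$, and $q^2$ varies by at most $n\Delta\le\eps$. Therefore
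\[
\vz_t=\vz(\tau)+O(\eps)\qquad\text{for }\tau\in[t\iota,(t+1)\iota),\ t\le t_1 .
\]
So $\theta$ is an $O(\sqrt\eps)$-solution up to and including step $t_1$.

Apply Lemma~\ref{lem:ode} with $\omega'<\bar q-q^*(\lambda)$, and take $\eps$ small. Its upper bound forces $t_1=\infty$. Theorem~\ref{thm:thr}(a) then gives zero test error from epoch $L$ on.

Let $U=\max\{\tau_1,1\}$. For $t\ge U/(1-\delta)$, we have $t\iota\ge U$. Thus $|q(t\iota)-q^*(\lambda)|\le\omega'$, and
\[
\theta_t\ge z_{t,1}\ge(1-\ee^{-1})p/2-O(\eps).
\]
By Theorem~\ref{thm:thr}(c), each later epoch has a fraction $Z(q^*(\lambda))+O(\omega'+\eps)$ of SAM updates. Choosing $\omega'$, and then $\eps$, small enough makes this error at most $\chi$.
\end{proof}

\end{document}
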